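# APPROXIMATION ALGORITHMS FOR TWO-SIDED RESOURCE SHARING PROBLEMS WITH WEAK BLOCK SOLVERS

Claude

*Autonomous unpublished manuscript*

**Abstract** Lagrangian decomposition approximates packing and covering problems in a number of steps that does not depend on the data. We study how much of this survives for $M$ two-sided constraints $f_m(x)\le\lambda g_m(x)$, with nonnegative convex $f_m$ and concave $g_m$, when the block problem can only be solved within a ratio $c$. The dependence on a given bound $\rho$ for the range of the data turns out to be doubly logarithmic.

If the block solver accepts separate prices for $f$ and $g$, we compute $c(1+\varepsilon)$-approximate primal and dual solutions with $\mathrm{poly}(M,\ln\varepsilon^{-1},\ln\ln\rho)$ calls and unit-cost arithmetic operations. The proof uses a recent fixed point algorithm for the maximum norm as a black box. For linear constraints over $0/1$ polytopes the dependence on the coefficients disappears, if the solver accepts arbitrary nonnegative weights and $\exp$, $\ln$ and rounding have unit cost.

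With a single price vector and unrestricted overhead, $O(M^2(\ln(M/\varepsilon)+\ln\ln\rho))$ calls suffice. For fixed $\varepsilon$ and $\ln\rho\ge M^3$ this is optimal up to a factor $O(\ln M)$, even for randomized decomposition methods with an exact solver.

## 1. Introduction.

In a packing problem the supply of each resource is fixed. Here we allow resources to be produced as well as consumed. The *two-sided resource sharing problem* is

$$(P)\qquad \lambda^*=\inf\{\lambda\ge0\mid f(x)\le\lambda g(x),\ x\in B\},$$

where $B$ is a nonempty convex compact set and $f,g:B\to\mathbb R^M_+$ are continuous, with convex components $f_m$ and concave components $g_m$. Throughout we assume that $M\ge2$, that $\lambda^*<\infty$, and that $g(x)\ne0$ on $B$. Let $\lambda(x)\in[0,\infty]$ be the least $\lambda$ that is feasible for $x$. We write $e$ for the vector of all ones and $e_i$ for the unit vectors.

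The case $g=e$ is the general packing problem, and $f=e$ is the general covering problem. For linear $f$ and $g$, the number $1/\lambda^*$ is the growth factor of von Neumann's expanding economy [17]. Linear inequalities in nonnegative variables with coefficients of arbitrary sign take the form $f(x)\le g(x)$ when the negative terms are moved to the right. Then $\lambda(x)\le1+\varepsilon$ says that $x$ is feasible after a relative change of at most $\varepsilon$ in each coefficient.

For consumption prices $p>0$ and production prices $q\ge0$, $q\neq0$, put

$$R(p,q,x)=\frac{p^Tf(x)}{q^Tg(x)},$$

with the value $\infty$ if the denominator vanishes. A *weak block solver* with ratio $c\ge1$ performs the task

$$ABS(p,q,c)\qquad\text{compute }\hat x\in B\text{ s.t. }R(p,q,\hat x)\le c\inf_{x\in B}R(p,q,x),$$

and reports $f(\hat x)$ and $g(\hat x)$. For $g=e$ this is the solver of Jansen and Zhang [12], with their tolerance absorbed into $c$. A call with $q=p$ is a *single-price* call.

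The dual value $\Lambda(p)=\min_{x\in B}R(p,p,x)$ satisfies $\Lambda(p)\le\lambda^*$. For $\varepsilon\in(0,1]$ we look for $x\in B$ and $p>0$ with

$$\lambda(x)\le c(1+\varepsilon)\Lambda(p).\tag{1}$$

Such a pair solves both of the following problems:

$$(P_{\varepsilon,c})\qquad\text{compute }x\in B\text{ s.t. }f(x)\le c(1+\varepsilon)\lambda^*g(x),$$

$$(D_{\varepsilon,c})\qquad\text{compute }p>0\text{ s.t. }\Lambda(p)\ge(1-\varepsilon)\lambda^*/c.$$

We say that an instance has *range* at most $\rho$, where $\rho\ge16$, if $c\lambda^*\le\rho$ and every answer $\hat x$ of the solver satisfies

$$g_l(\hat x)\le\rho f_m(\hat x)\qquad\text{for all }l\text{ and all }m\text{ with }f_m(\hat x)>0.\tag{2}$$

Condition (2) holds, for example, if all nonzero values lie in $[1,\rho]$. Except in Section 4.1, the bound $\rho$ is part of the input. Arithmetic operations and comparisons on real numbers have unit cost.

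**New results.** For packing, the number of calls in [12] is independent of the data. We show that this is impossible for $(P)$, but that a doubly logarithmic dependence is enough.

1. With two price vectors, a pair satisfying (1) can be computed with $\mathrm{poly}(M,\ln\varepsilon^{-1},\ln\ln\rho)$ calls and arithmetic operations (Theorem 1).
2. Let $f,g$ be linear with nonnegative real coefficients, and let $B\subseteq\mathbb R^n$ be a $0/1$ polytope. Suppose the solver approximates every ratio of nonnegative linear functions within a known factor $c$. Then $\mathrm{poly}(M,n,\ln\varepsilon^{-1},\ln\ln 3c)$ calls and operations suffice, whatever the coefficients are. Here $\exp$, $\ln$ and rounding count as operations (Theorem 2).
3. If the overhead is not restricted, $O(M^2(\ln(M/\varepsilon)+\ln\ln\rho))$ single-price calls suffice (Theorem 3).
4. Let $M\ge16$ and $\ln\rho\ge M^3$. A randomized method that outputs a convex combination of the solver's answers needs $\Omega(M^2\ln\ln\rho/\ln M)$ single-price calls, or $\Omega(M\ln\ln\rho)$ general calls, already for $c=\varepsilon=1$ (Theorem 4).

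Theorems 1 and 2 rely on a polynomial-time fixed point algorithm, which we quote from [14] in Section 3 and do not reprove. Theorems 3 and 4 do not use it.

**Related results.** Data-independent bounds are known for packing [8], covering [9] and mixed packing and covering [11], and for packing with weak solvers [12, 16]. In all these problems one side of each constraint is a constant. We do not improve those special cases.

Problem $(P)$ is a generalized fractional program, for which parametric methods were given in [5]. The ellipsoid method [10], applied to the prices, needs a number of calls polynomial in $M$, $\ln\varepsilon^{-1}$ and $\ln\rho$. We know of no better dependence on $\rho$ in the literature for this oracle model. The exact oracle algorithm of Dadush, Végh and Zambelli [6] likewise depends on the logarithm of a condition number. Explicit linear programs can now be solved in strongly polynomial time, by a result of OpenAI that is discussed and sharpened in [21]. That result needs the list of all columns, whereas our block may have exponentially many vertices and an NP-hard block problem.

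In the limit of very large ranges, two-sided linear systems become mean-payoff games [1], and so they are connected with fixed points in the maximum norm. Chen, Li and Yannakakis [3] found such fixed points with polynomially many queries. Quasi-polynomial algorithms followed for the games [18] and for contractions [20]. The polynomial bound that we use is stated in [14, Lemma 4].

**Main ideas.** We search for the orders of magnitude of the prices. Given a guess for them, a well-conditioned local problem shows for each resource either that its price can be kept or that the resource can be produced cheaply. This step is in the spirit of Chubanov's rescaling method [4], and the use of two-sided labels is suggested by [18].

A weak solver may give inconsistent labels, so the labels do not define a nonexpansive map. We construct such a map while the fixed point algorithm runs, using McShane's extension [15]. A similar repair of inexact oracles is used for convex minimization in [13]. At an approximate fixed point, the local certificates add up to a global primal or dual solution. For Theorem 2 we apply the rounding of Frank and Tardos [7] to the exponents of the data.

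Theorem 3 is a centerpoint method (compare [2, 3]) on a geometric grid of prices. The lower bounds hide a long sequence of indices, each of which costs $\Omega(M)$ calls to find.

Section 2 introduces the local certificates. Section 3 describes the algorithm, which is analyzed in Section 4. Section 5 contains the upper and lower bounds on the number of coordination steps.

## 2. Local witnesses.

An answer with $f(\hat x)=0$ has $\lambda(\hat x)=0$, and we may stop at once. So we assume that this never happens.

For answers $x_s$ and weights $\alpha_s\ge0$ we write

$$F=\sum_s\alpha_sf(x_s),\qquad G=\sum_s\alpha_sg(x_s).$$

If $\alpha\ne0$ and $F\le\lambda G$, then convexity of $f$ and concavity of $g$ show that $x=\sum_s\alpha_sx_s/\sum_s\alpha_s$ has $\lambda(x)\le\lambda$.

Fix a level $0<\lambda\le4\rho$ and a tolerance $0<\eta\le1/5$. Let $\kappa=1/(32M)$, and let $\delta$ be the largest power of two with $\delta\le\eta\kappa/(16M)$. For a vector $d>0$ and an index $i$ we define two kinds of certificates.

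A *price witness* for $(d,i)$ is a vector $P\ge0$ with $P_i\ge\kappa d_i$ and

$$c\,(P+\delta d)^Tf(x)\ge\lambda\,(P-\delta d)^Tg(x)\qquad\text{for all }x\in B.\tag{3}$$

A *supply witness* for $(d,i)$ is a family of weights $\alpha\ge0$ on answers such that, for all $m$,

$$\lambda G_i-F_i\ge\frac1{d_i},\qquad \lambda G_m-F_m\ge-\frac{\kappa}{d_m},\qquad F_m\le\frac1{\delta d_m}.\tag{4}$$

For $\tau>0$, a witness for $(d,i)$ becomes a witness for $(\tau d,i)$ if $P$ is multiplied by $\tau$, or $\alpha$ by $1/\tau$.

**Lemma 1** *For any $d>0$ and $i$, a price witness or a supply witness for $(d,i)$ can be computed with $\mathrm{poly}(M,\ln\delta^{-1})$ calls and operations.*

**Proof:** Let $Q=\{y\in[0,1]^M\mid y_i\ge\kappa\}$. To test a point $y\in Q$, call the solver with

$$p_m=d_m(y_m+\delta),\qquad q_m=d_m\max\{y_m-\delta,0\}.$$

If $R(p,q,\hat x)\ge\lambda$, then $c\,p^Tf(x)\ge\lambda q^Tg(x)$ on $B$. So $P=(d_my_m)_m$ is a price witness.

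Otherwise put $a_m=\omega d_mf_m(\hat x)$. Put $b_m=\omega\lambda d_mg_m(\hat x)$ if $y_m>\delta$, and $b_m=0$ if not. The factor $\omega>0$ is chosen so that $e^T(a+b)=1$. We have $(y+\delta e)^Ta<(y-\delta e)^Tb$. Hence $h=b-a$ satisfies $\|h\|_1\le1$ and $h^Ty>\delta$. By bisection, round $h$ to a vector $\tilde h$ with $O(\ln(M/\delta))$ bits per entry and $\|h-\tilde h\|_1\le\delta/8$. Then $\tilde h^Ty>7\delta/8$.

Run the central-cut ellipsoid method [10]. A center outside $Q$ is cut off by a facet of $Q$. A center $y\in Q$ is tested, and if no price witness results we use the cut $\tilde h^Ty'\le\tilde h^Ty$. After polynomially many steps the volume is below $(\delta/4)^M\mathrm{vol}(Q)$.

At this point the generated vectors satisfy $\max_s\tilde h_s^Ty>\delta/4$ for all $y\in Q$. Indeed, suppose that $y^*\in Q$ violates this. Then every $y'$ in $(1-\delta/4)y^*+(\delta/4)Q$ has $\tilde h_s^Ty'\le3\delta/4$ for all $s$. This set is never cut, which contradicts the volume bound.

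By the minimax theorem there are convex weights $\nu_s$ with $\sum_s\nu_s\tilde h_s^Ty>\delta/4$ on $Q$. They are found by a rational linear program of polynomial size. The vector $\bar h=\sum_s\nu_sh_s$ satisfies $\bar h^Ty>\delta/8$ on $Q$. The choice $y=\kappa e_i$ gives $\bar h_i>\delta$. The choice $y=\kappa e_i+e_m$ gives $\bar h_m>-\kappa\bar h_i$ for $m\neq i$.

Set $\alpha_s=\nu_s\omega_s/\bar h_i$. Then $d_m(\lambda G_m-F_m)\ge\bar h_m/\bar h_i$ and $d_mF_m\le1/\bar h_i$ for all $m$. This proves (4). □

### 2.1. Combining witnesses.

Witnesses for different vectors can be added if these vectors are suitably aligned.

**Lemma 2** *Let $d>0$. Suppose that for every $i$ we have a price witness for a pair $(d^{(i)},i)$ with $d^{(i)}_i=d_i$ and $d^{(i)}\le16d$. Then the sum $p$ of these witnesses is positive, and $c\Lambda(p)\ge\frac{1-\eta}{1+\eta}\lambda$.*

**Proof:** We have $p\ge\kappa d$, and therefore $\delta\sum_id^{(i)}\le16M\delta d\le\eta p$. Adding the inequalities (3) gives $c(1+\eta)p^Tf(x)\ge\lambda(1-\eta)p^Tg(x)$ on $B$. □

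Put $\Gamma=256M^2\rho^2/\delta$.

**Lemma 3** *Let $d>0$, and let $I$ be a nonempty set of indices with $d_m\ge\Gamma d_l$ for all $l\in I$ and $m\notin I$. Suppose that for every $i\in I$ we have a supply witness for a pair $(d^{(i)},i)$ with $d^{(i)}_i=d_i$ and $d^{(i)}\ge d/16$. Then we can compute $x\in B$ with $\lambda(x)\le\lambda$.*

**Proof:** Add the weights of all these witnesses. By (4), the sum satisfies

$$\lambda G_l-F_l\ge\frac{1-16M\kappa}{d_l}=\frac1{2d_l}\quad(l\in I),\qquad F_m\le\frac{16M}{\delta d_m}\quad(\text{all }m).$$

Delete every answer $x_s$ that has $f_m(x_s)>0$ for some $m\notin I$. By (2), this decreases $\lambda G_l$, for $l\in I$, by at most

$$\lambda\rho\sum_{m\notin I}F_m\le\frac{64M^2\rho^2}{\delta\Gamma d_l}=\frac1{4d_l}.$$

The remaining weights satisfy $\lambda G_l>F_l$ on $I$ and $F_m=0$ outside $I$. So they are not all zero, and $F\le\lambda G$. □

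## 3. The approximation algorithm.

From now on $\|\cdot\|$ is the maximum norm. We use the following result.

**Fixed point algorithm** ([14, Lemma 4]). *Let $\Phi:[-1,1]^M\to[-1,1]^M$ satisfy $\|\Phi(u)-\Phi(u')\|\le\|u-u'\|$. Suppose that an oracle evaluates $\Phi$ at dyadic points to a requested number of bits. Then a dyadic point $u$ with $\|\Phi(u)-u\|\le2^{-k}$ can be found by a deterministic algorithm in bit time polynomial in $M$ and $k$, including the lengths of all queries and answers.*

Let $D$ be a power of two with $D\ge M(\log_2\Gamma+1)$ and $D=O(M\ln\Gamma)$. We denote by $FP$ the algorithm above with $k=\log_2D$, rescaled to the cube $[0,D]^M$. It finds a point with $\|\Phi(u)-u\|\le1/2$. We write $\mathrm{clip}$ for the coordinatewise projection onto $[0,D]$.

We do not fix $\Phi$ in advance. Suppose that the queries $u^1,\dots,u^{s-1}$ have been assigned vectors $v^1,\dots,v^{s-1}$. For a new query $u^s$, the values compatible with them in coordinate $i$ form the interval

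$$J^s_i=\Big[\max_{r<s}\big(v^r_i-\|u^s-u^r\|\big),\ \min_{r<s}\big(v^r_i+\|u^s-u^r\|\big)\Big],\tag{5}$$

where $J^1_i=\mathbb R$. The following procedure tests one level $\lambda$.

**Algorithm** $\mathcal T(\lambda)$:

1. Start $FP$.
2. For each query $u^s$ of $FP$, and finally for its output, which is treated as one more query:
   - put $d^s_m:=2^{\lfloor u^s_m\rfloor}$ for all $m$;
   - for each $i$, compute and store a witness for $(d^s,i)$ by Lemma 1;
   - put $\sigma^s_i:=+1$ for a price witness and $\sigma^s_i:=-1$ for a supply witness;
   - let $v^s_i$ be the point of $J^s_i$ nearest to $u^s_i+\sigma^s_i$;
   - answer the query with $\mathrm{clip}(v^s)$, to the requested accuracy.
3. Let $u$ be the output of $FP$. If $u_i>1/2$ for all $i$, combine stored price witnesses by Lemma 2. Otherwise combine stored supply witnesses by Lemma 3.

The witnesses used in step 3 are identified in Lemmas 4 and 5.

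The main algorithm $\mathcal A$ sets $\eta=\varepsilon/5$ and calls $ABS(e,e,c)$. Let $\lambda_0$ be the ratio of the answer, put $\lambda_k=\lambda_0(1+\eta)^k$, and let $k^*$ be the least index with $\lambda_{k^*}\ge2\rho$. The algorithm performs a bisection over $k\in\{0,\dots,k^*\}$ with the tests $\mathcal T(\lambda_k)$. For $k=0$ it uses the price vector $e$. It stops when it has a price vector for some $k$ and a point of $B$ for $k+1$.

## 4. Analysis of the algorithm $\mathcal A$.

We first show that the output of $FP$ comes with aligned witnesses, whatever the solver has answered.

**Lemma 4** *In $\mathcal T(\lambda)$, the algorithm $FP$ halts within its polynomial time bound. Let $u$ be its output and let $d_m=2^{\lfloor u_m\rfloor}$.*

*(a) If $u_i>1/2$, then a rescaling of a stored witness is a price witness for a pair $(d^{(i)},i)$ with $d^{(i)}_i=d_i$ and $d^{(i)}\le16d$.*

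*(b) If $u_i<D-1/2$, then a rescaling of a stored witness is a supply witness for a pair $(d^{(i)},i)$ with $d^{(i)}_i=d_i$ and $d^{(i)}\ge d/16$.*

**Proof:** Suppose that $\|v^r-v^{r'}\|\le\|u^r-u^{r'}\|$ for all $r,r'<s$. Then the triangle inequality shows that the intervals (5) are nonempty, and the choice of $v^s$ extends this property to the index $s$. Hence at any time all answers agree with the nonexpansive self-map of $[0,D]^M$ given by

$$\Phi_i(w)=\mathrm{clip}\Big(\min_r\big(v^r_i+\|w-u^r\|\big)\Big).$$

Since $FP$ is deterministic, every initial part of its run is part of a run on a fixed nonexpansive map. So it halts in time.

Let $u=u^s$ be the output and let $v=v^s$. The map $\Phi$ that includes this last pair also agrees with the whole run. Therefore

$$\|\mathrm{clip}(v)-u\|\le1/2.\tag{6}$$

For every $t$, the number $v^t_i$ is at most the larger of $u^t_i+\sigma^t_i$ and the left endpoint of $J^t_i$. Induction on $t$ and the triangle inequality give

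$$v_i\le\max_{r\le s}\big(u^r_i+\sigma^r_i-\|u-u^r\|\big).\tag{7}$$

Let $u_i>1/2$. By (6) we have $\mathrm{clip}(v_i)>0$, and so $v_i\ge\mathrm{clip}(v_i)>u_i-1$. A term in (7) with $\sigma^r_i=-1$ is at most $u_i-1$. Thus a maximizing index $r$ has $\sigma_i^r=+1$ and

$$u^r_i-u_i>\|u-u^r\|-2.$$

It follows that $u^r_m-u_m<u^r_i-u_i+2$ for all $m$. After rounding down, this gives $d^r_m/d_m\le16\,d^r_i/d_i$. So $d^{(i)}=(d_i/d^r_i)\,d^r$ satisfies (a).

For (b), the right endpoints give in the same way

$$v_i\ge\min_{r\le s}\big(u^r_i+\sigma^r_i+\|u-u^r\|\big).$$

If $u_i<D-1/2$, then $v_i<u_i+1$ by (6). A minimizing index $r$ has $\sigma^r_i=-1$ and $u_i-u^r_i>\|u-u^r\|-2$. Hence $d_m/d^r_m\le16\,d_i/d^r_i$ for all $m$, and $d^{(i)}=(d_i/d^r_i)\,d^r\ge d/16$. □

**Lemma 5** *For $0<\lambda\le4\rho$, the test $\mathcal T(\lambda)$ returns either $x\in B$ with $\lambda(x)\le\lambda$, or $p>0$ with $c\Lambda(p)\ge\frac{1-\eta}{1+\eta}\lambda$.*

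**Proof:** If $u_i>1/2$ for all $i$, apply Lemmas 4(a) and 2. So suppose that some coordinate of $u$ is at most $1/2$.

If all coordinates are below $D-1/2$, let $I$ consist of all indices. Otherwise two consecutive values in the sorted list of coordinates differ by at least

$$\frac{D-1}{M-1}\ge\log_2\Gamma+1.$$

In that case let $I$ be the set of indices below this gap. In both cases $u_l<D-1/2$ for $l\in I$, and $d_m\ge\Gamma d_l$ for $l\in I$, $m\notin I$. Lemmas 4(b) and 3 now give $x$. □

**Theorem 1** *Given $\varepsilon\in(0,1]$, a bound $\rho$ on the range and a solver $ABS(p,q,c)$, algorithm $\mathcal A$ computes $x\in B$ and $p>0$ with $\lambda(x)\le c(1+\varepsilon)\Lambda(p)$. The number of calls and arithmetic operations is*

$$\mathrm{poly}(M,\ln\varepsilon^{-1},\ln\ln\rho).$$

*The point $x$ is returned as a convex combination of answers.*

**Proof:** We have $\lambda_0\le c\Lambda(e)\le\rho$, so $p=e$ is a valid outcome for the level $\lambda_0$. Condition (2) gives $\lambda_0\ge1/(M\rho)$. Thus $k^*=O(\varepsilon^{-1}\ln(M\rho))$ and $\lambda_{k^*}\le4\rho$.

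At the level $\lambda_{k^*}$ the test cannot return a price vector, since this would give $c\lambda^*\ge\frac23\cdot2\rho>\rho$. Hence the bisection ends with a price vector $p$ for some level $\lambda_k$ and a point $x$ for the level $\lambda_{k+1}$. The outcomes need not be monotone in $k$ for this. By Lemma 5,

$$\lambda(x)\le(1+\eta)\lambda_k\le c\,\frac{(1+\eta)^2}{1-\eta}\,\Lambda(p)\le c(1+\varepsilon)\Lambda(p).$$

There are $O(\ln k^*)$ tests. In each of them $FP$ takes $\mathrm{poly}(M,\ln D)$ steps, where $\ln D=O(\ln M+\ln\ln(\rho/\varepsilon))$. Each query leads to $M$ applications of Lemma 1. The numbers $D$, $k^*$, $\lambda_k$ and $d^s_m$ are obtained by repeated squaring and bisection within the stated bound. □

### 4.1. Analysis for $0/1$ blocks.

For combinatorial blocks the dependence on the data can be removed. We use two classical results.

- Given $w\in\mathbb Q^J$ and an integer $T$, the algorithm of Frank and Tardos [7] finds $\bar w\in\mathbb Z^J$ such that $b^Tw$ and $b^T\bar w$ have the same sign for all integral $b$ with $\|b\|_1<T$. Both the bit length of $\bar w$ and the number of operations are $\mathrm{poly}(J,\ln T)$.
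- The algorithm of Tardos [22] solves a rational system $Ey\le b$ in a number of operations polynomial in the size of $E$ alone.

**Theorem 2** *Let $B=\mathrm{conv}(V)$ with $V\subseteq\{0,1\}^n$. Let $f(x)=Ax$ and $g(x)=Cx$ with given nonnegative real matrices $A$ and $C$. Suppose that for all $w,w'\ge0$ a solver returns a point $v\in V$ that minimizes $w^Tv/w'^Tv$ within a known factor $c$. If $\exp$, $\ln$ and rounding count as single operations, then a pair satisfying (1) can be computed with*

$$\mathrm{poly}(M,n,\ln\varepsilon^{-1},\ln\ln3c)$$

*calls and operations.*

**Proof:** Let $\eta$ be a sufficiently small constant multiple of $\varepsilon$, and let $\beta=\exp(\eta)$. Round the nonzero entries of $A$ and $C$ down to powers $z_j=\beta^{k_j}$ with integral $k_j$. This changes $\lambda(x)$ and $\Lambda(p)$ by at most a factor $\beta$. Put

$$W=n(M+n+1),\qquad L=\lceil\log_\beta(2cW/\eta)\rceil,\qquad T=(M+n+3)!\,(L+3).$$

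*The compressed instance.* Apply the Frank–Tardos algorithm to $(k,1)$. The last entry of the result is a positive integer. Dividing by it gives a vector $(\tilde k,1)$ with the same sign property. Let $\tilde A$ and $\tilde C$ be obtained by replacing each $z_j$ by $\tilde z_j=\beta^{\tilde k_j}$, and put $Z=\max_j\tilde z_j/\min_j\tilde z_j$.

A point with finite $\lambda(x)$ is a combination of at most $n+1$ vertices with positive weights. The average of these vertices has the same support, so its value in the compressed instance is at most $n(n+1)Z$. Hence this instance has range at most $16cn(n+1)Z$. The double logarithm of this number is polynomially bounded.

The given solver is a block solver for the compressed instance. By Theorem 1 and Carathéodory's theorem, we obtain at most $n+1$ vertices $v^s$ with weights $\alpha_s>0$, prices $p>0$ and a number $\lambda$ such that

$$\tilde A\sum_s\alpha_sv^s\le\lambda\tilde C\sum_s\alpha_sv^s,\qquad \lambda\,p^T\tilde Cv\le c(1+\eta)\,p^T\tilde Av\quad(v\in V).\tag{8}$$

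If $\lambda=0$, the same point has $Ax=0$ and we are done. So let $\lambda>0$.

*Transfer to the original data.* Call $\xi z_j$ and $\lambda\xi z_j$ *terms*, where $\xi$ is one of the $\alpha_s$ or $p_m$. Let $y$ be the vector of logarithms to the base $\beta$ of $\alpha$, $p$ and $\lambda$, regarded as unknowns. It has $n'\le M+n+2$ entries. Let $\tilde y$ be its value in (8).

The logarithm of the ratio of two terms is a linear form $\ell(y,k)$ with coefficients $0,\pm1$, and it involves at most two entries of $k$. For each ordered pair of terms with $\ell(\tilde y,\tilde k)\le L$ we impose

$$\ell(y,k)\le\max\{\lceil\ell(\tilde y,\tilde k)\rceil,\,-L\}.\tag{9}$$

We claim that this system in $y$ is feasible. If it were not, Farkas' lemma and Cramer's rule would give a certificate with at most $n'+1$ nonzero integral multipliers, each at most $n'!$. The certificate is an inequality $b^T(k,1)<0$ with $b$ integral and $\|b\|_1\le(n'+1)!\,(L+2)<T$. Then $b^T(\tilde k,1)<0$ as well. This is impossible, because $\tilde y$ satisfies (9) when $k$ is replaced by $\tilde k$. So Tardos' algorithm finds a solution, which defines new values $\alpha'$, $p'$ and $\lambda'$.

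Each inequality in (8) has the form $\sum_{\rm left}t\le\gamma\sum_{\rm right}t$, with $1\le\gamma\le2c$ and at most $W$ terms on each side. We may assume that the left side is nonempty, and then so is the right side. Let $t_0$ be the largest term on the right. Let $t'$ denote the new value of a term $t$, formed with $\alpha',p',\lambda'$ and the data $z_j$.

Every term on the left has $t/t_0\le\gamma W\le\beta^L$. So (9) gives

$$t'/t_0'\le\beta\,t/t_0+\beta^{-L}.$$

Every term on the right satisfies

$$t'/t'_0\ge\beta^{-1}t/t_0-\beta^{-L}.$$

This is trivial if $t/t_0<\beta^{-L}$, and otherwise it follows from (9) for the pair $(t_0,t)$.

Since $\sum_{\rm right}t/t_0\ge1$ and $W\beta^{-L}\le\eta/2$, we get

$$\sum_{\rm left}t'\le(1+O(\eta))\,\gamma\sum_{\rm right}t'.$$

This holds for all inequalities in (8), including the possibly exponentially many indexed by $V$. Thus the point $x'$ defined by $\alpha'$ has $\lambda(x')\le(1+O(\eta))\lambda'$, and $\lambda'\le c(1+O(\eta))\Lambda(p')$. This gives (1). □

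## 5. The number of coordination steps.

In this section only the calls to the solver are counted. We first show that infeasibility can always be certified by prices of bounded range. Put $\beta=1+\varepsilon/3$ and $U=6M\rho^2/\varepsilon$.

**Lemma 6** *Let $x_1,\dots,x_N$ be answers and let $0<\lambda\le2\rho$. If no convex weights satisfy $F\le\lambda G$, then there is $y\in[1,U^M]^M$ with $\beta\,y^Tf(x_s)>\lambda\,y^Tg(x_s)$ for all $s$.*

**Proof:** By the minimax theorem there is $w\ge0$ with $w^Tf(x_s)>\lambda w^Tg(x_s)$ for all $s$. A small perturbation makes $w>0$. Sort the entries of $w$, and split them into groups wherever the ratio of two consecutive entries exceeds $U$. Rescale the groups so that each of these ratios becomes $U$ and the least entry becomes $1$. Call the result $y$.

Fix $s$, and let $m$ maximize $w_m$ over the support of $f(x_s)$. Scale $w$ so that it agrees with $y$ on the group of $m$. Then $y_l\le w_l$ in the higher groups, and $w_l\le y_l\le y_m/U$ in the lower groups. Hence $y^Tf(x_s)\ge w^Tf(x_s)$, and (2) gives

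$$\lambda y^Tg(x_s)\le\lambda w^Tg(x_s)+\frac{\lambda M\rho}{U}\,y_mf_m(x_s)<\beta\,y^Tf(x_s).\qquad\square$$

**Theorem 3** *Given $\varepsilon\in(0,1]$ and a bound $\rho$ on the range, a deterministic method with unrestricted overhead finds a pair satisfying (1) with*

$$N=O\big(M^2(\ln(M/\varepsilon)+\ln\ln\rho)\big)$$

*single-price calls.*

**Proof:** The candidates are the vectors in $[1,U^M]^M$ whose entries are integral powers of $\beta$. The logarithm of their number is $O(M(\ln(M/\varepsilon)+\ln\ln\rho))$. Scale them onto the hyperplane $e^Ty=1$, keeping multiplicities.

By Rado's centerpoint theorem [19], the convex hull of the remaining candidates contains a point $p$ such that every closed halfspace containing $p$ contains at least a fraction $1/M$ of them. Call $ABS(p,p,c)$, let $r$ be the ratio of the answer $\hat x$, and delete all candidates with $y^Tf(\hat x)\le r\,y^Tg(\hat x)$. This halfspace contains $p$. So no candidate is left after $N$ calls.

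Let $\bar r$ be the largest ratio seen, and let $\bar p$ be the price vector at which it occurred. Then $0<\bar r\le c\Lambda(\bar p)\le\rho$. Put $\lambda=(1+\varepsilon)\bar r\ge\beta^2\bar r$.

Suppose that no convex weights satisfy $F\le\lambda G$. Take $y$ from Lemma 6 and round its entries down to powers of $\beta$. The resulting candidate $y'$ has $y'^Tf(x_s)>\bar r\,y'^Tg(x_s)$ for all $s$, so it was never deleted. This is a contradiction. Hence some combination $x$ of the answers has $\lambda(x)\le\lambda\le c(1+\varepsilon)\Lambda(\bar p)$. □

### 5.1. Lower bounds.

A *decomposition method* knows $M$, $\rho$ and $\varepsilon$, learns about the instance only from the solver, and outputs a convex combination of answers. It may be randomized, and its computation is unrestricted.

**Theorem 4** *Let $M\ge16$ and $\ln\rho\ge M^3$. Suppose that a decomposition method finds $x$ with $\lambda(x)\le2\lambda^*$, with probability at least $2/3$, on every linear instance of range at most $\rho$ with an exact solver. Then in the worst case it makes*

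*(a) $\Omega(M^2\ln\ln\rho/\ln M)$ calls, if it uses only single-price calls;*

*(b) $\Omega(M\ln\ln\rho)$ calls, if it may use two price vectors.*

**Proof:** Both parts use the same construction, with different parameters.

*The instance.* There are secret indices $j_1,\dots,j_T$. Put $d^1=e$, and obtain $d^{t+1}$ from $d^t$ by multiplying entry $j_t$ by $K^{s_t}$. For $1\le t\le T+1$, the column $(t,i)$ is

$$g=e_i,\qquad f=\theta_te_i+\gamma_t\,(d^t_i/d^t_m)_{m}.$$

For $t\le T$, stage $t$ contains the columns $(t,i)$ with $i\ne j_t$. Stage $T+1$ contains all $M$ columns. Stage $0$ consists of the columns $(0,i)$ with $g=e_i$ and $f=7e_i$. The block is the simplex whose vertices are these columns. The solver returns the lexicographically first column of least ratio.

The ratio of the column $(t,i)$ is $(p_i/q_i)\,r_{t,i}(p)$, where $r_{0,i}=7$ and

$$r_{t,i}(p)=\theta_t+\gamma_t\sum_m\frac{p_m/d^t_m}{p_i/d^t_i}\qquad(t\ge1).$$

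We shall choose the parameters so that the following hold.

1. $\theta_{T+1}+M\gamma_{T+1}\le3$.
2. $r_{t,i}(d^{T+1})\ge7$ for all columns in the stages $t\le T$.
3. Let $1\le t\le T$, and let $m^*$ maximize $p_m/d^t_m$. If $m^*\ne j_t$, then the answer belongs to a stage at most $t$.
4. Given $j_1,\dots,j_{t-1}$, the index $j_t$ is uniform on a set of at least $M/2$ indices.

Weights proportional to $1/d^{T+1}_i$ on the last stage give $\lambda^*\le3$, by property 1. By property 2, every combination of the other columns has $\lambda(x)\ge7$. So the method must receive a column of stage $T+1$.

*Counting the calls.* Fix the random bits of the method. We keep a current stage $t$, initially $1$. For a call $(p,q)$, let $m^*$ be the first index that maximizes $p_m/d^t_m$. Let $(t^\circ,i^\circ)$ be the column that the solver would choose from the stages $0,\dots,t$ if no column were missing from stage $t$. Both depend only on the call and on $j_1,\dots,j_{t-1}$.

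If $j_t\notin\{m^*,i^\circ\}$, we speak of a *miss*. By property 3 the answer is then $(t^\circ,i^\circ)$, and the call is finished. Otherwise we increase $t$ and examine the same call again, until $t=T+1$.

When stage $t$ is entered, the run so far depends only on $j_1,\dots,j_{t-1}$. The same is true of its continuation as long as only misses occur. Call a stage *quick* if it is left after fewer than $\lfloor M/16\rfloor$ misses. By property 4, each stage is quick with probability at most $2\lfloor M/16\rfloor/(M/2)\le1/4$.

A successful run with at most $\frac T2\lfloor M/16\rfloor$ calls has at least $T/2$ quick stages. By Markov's inequality, this has probability at most $1/2$. Averaging over the random bits shows that $\Omega(MT)$ calls are necessary.

*Parameters for (a).* Let

$$\nu=\lfloor M/2\rfloor,\qquad H=\lfloor(\log_M\ln\rho-1)/2\rfloor\ge1,\qquad T=\nu H.$$

Then $T=\Omega(M\ln\ln\rho/\ln M)$. Divide the stages $1,\dots,T$ into $H$ phases of length $\nu$. In each phase, independently, draw the secret indices uniformly without replacement. This gives property 4. For the $k$th stage of phase $h$ put $s_t=(\nu+1-k)M^{H-h}$. Finally set

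$$\gamma_t=\gamma=\frac1{2M(T+1)},\qquad\theta_t=1+2M\gamma t,\qquad K=\frac7\gamma.$$

Property 1 is immediate. For property 2, let $t$ be the $k$th stage of phase $h$. From stage $t$ on, the exponent of entry $j_t$ grows by at least $s_t$. The exponent of any other entry grows by at most

$$(\nu-k)M^{H-h}+\nu\sum_{h'>h}M^{H-h'}\le s_t-1.$$

Therefore $r_{t,i}(d^{T+1})\ge\gamma K=7$.

For property 3 we use $q=p$. If $m^*\ne j_t$, then the column $(t,m^*)$ exists and has ratio at most $\theta_t+M\gamma<\theta_{t+1}$. So it is better than every later column.

All exponents are at most $M^H$, and $K\le14M^2H$. Hence the range is at most $K^{M^H+1}\le\exp(M^{2H+1})\le\rho$.

*Parameters for (b).* Let $T$ be the largest integer with $4\cdot10^T\ln M\le\ln\rho$. Then $T=\Omega(\ln\ln\rho)$. Draw the secret indices independently and uniformly, and set

$$K=M^2,\qquad s_t=10^{T+1-t},\qquad\theta_t=1,\qquad\gamma_t=K^{-s_t/2}.$$

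Properties 1 and 4 are clear, and the range is at most $K^{2\cdot10^T}\le\rho$. Since $\sum_{t'>t}s_{t'}\le s_t/9$, we have $r_{t,i}(d^{T+1})\ge K^{s_t-s_t/2-s_t/9}\ge7$ for $1\le t\le T$ and $i\neq j_t$. This is property 2.

For property 3, let $m^*\ne j_t$ and $t'>t$, and put $\mu_i=(p_{m^*}/d^t_{m^*})/(p_i/d^t_i)\ge1$. We have $\gamma_{t'}\ge K^{-s_t/20}$ and $d^{t'}_{m^*}\le K^{s_t/9}d^t_{m^*}$. Thus

$$r_{t',i}(p)-1\ge K^{-s_t/6}\,\frac{d^{t'}_i}{d^t_i}\,\mu_i.$$

If $i\ne j_t$, the right side exceeds $MK^{-s_t/2}\mu_i\ge r_{t,i}(p)-1$. If $i=j_t$, it is at least $K^{5s_t/6}>7$. So whenever $q_i>0$, the column $(t',i)$ is worse than $(t,i)$ or $(0,i)$. Columns with $q_i=0$ are never returned. □

## 6. Conclusion.

The guarantee $c(1+\varepsilon)$ for weak block solvers extends from packing to constraints in which both sides vary. Independence of the data is lost in general, but only by a doubly logarithmic term. For linear constraints over $0/1$ polytopes it is recovered in the model of Theorem 2. For single-price calls, fixed accuracy and $\ln\rho\ge M^3$, the number of coordination steps is $M^2\ln\ln\rho$ up to a factor $O(\ln M)$.

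Two questions remain open. Our polynomial algorithm uses different prices for consumption and production, while the single-price method has exponential overhead. We do not know whether a single price vector allows polynomial overhead. Also, with two price vectors there is still a factor of about $M$ between Theorem 3 and Theorem 4(b).
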